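# One-step inertia attains the optimal residual rate at a prescribed horizon for fixed point and split common null point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Krasnosel'skiĭ–Mann iteration with one inertial term and a fixed relaxation parameter $\rho\in(0,1)$, applied to a nonexpansive operator that has a fixed point in a Hilbert space. It includes the inertial proximal point algorithm with a fixed step size. We prove that, for every prescribed $N$, the inertial coefficients can be chosen independently of the operator, and arbitrarily close to $-1$, so that the $N$th iterate has fixed point residual $O(1/N)$. This order is optimal. One infinite sequence of such coefficients gives weak convergence and the rate $O(1/n)$ for the best of the first $n$ iterates. In contrast, coefficients confined to $[0,\infty)$, or to $[-1,b]$ with $b<1$, cannot improve the worst-case order $N^{-1/2}$. For sufficiently small $\rho$, the same upper bounds hold for a two-step inertial method whose first coefficient is nonnegative and whose second is nonpositive. We apply the results to the split common null point problem with multiple output sets, with nonexpansive operators and fixed step sizes.

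**Keywords:** Hilbert space; inertial method; proximal point algorithm; optimal rate; split common null point problem

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $F(S)$ is the fixed point set of an operator $S$, and $J_r^A=(I+rA)^{-1}$ is the resolvent of a maximal monotone operator $A$ with parameter $r>0$.

Let $T_i:\mathcal H\to\mathcal H_i$ be bounded linear operators between Hilbert spaces, let $A_i$ be maximal monotone on $\mathcal H_i$, and let $U_j$ be self-maps of $\mathcal H$. The split common null point problem with multiple output sets, studied by Reich and Tuyen [17] and, with fixed point constraints, by Okeke et al. [14], asks for a point of

$$\Upsilon:=\bigcap_{j=1}^{k}F(U_j)\cap\bigcap_{i=1}^{t}T_i^{-1}(A_i^{-1}0).\tag{1.1}$$

If the $U_j$ are nonexpansive and $\Upsilon\ne\emptyset$, this is an instance of the problem

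$$\text{find }x\in F(S),\qquad S:\mathcal H\to\mathcal H\text{ nonexpansive},\quad F(S)\neq\emptyset.\tag{1.2}$$

We measure accuracy by the residual $\|x-Sx\|$, and write $d_0=\operatorname{dist}(x_0,F(S))$.

The standard inertial method for (1.2) is

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\rho)y_n+\rho Sy_n,\tag{1.3}$$

where $\rho\in(0,1)$ and $x_{-1}=x_0$. For $\rho=\frac12$ and $S=2J_r^A-I$, it is the inertial proximal point algorithm $x_{n+1}=J_r^Ay_n$ of Alvarez and Attouch [2]. Its convergence has been studied extensively; see [7, 12, 13]. Without inertia, the worst-case residual after $N$ steps has exact order $N^{-1/2}$ [8]. To our knowledge, no choice of $\{\theta_n\}$ was known to improve this exponent.

The optimal order for (1.2) is $1/N$ [15]. It is attained by Halpern's iteration [11, 18], which returns to an anchor point at every step. It is also attained by methods with a correction term built from earlier residuals [5, 10, 20]; see [19] for an inertial reformulation of [5]. Attouch and Peypouquet [3] obtained fast rates from inertia and relaxation, but with resolvent parameters tending to infinity.

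Poon and Liang [16] gave examples in which one inertial term fails to accelerate. This led Iyiola and Shehu [9], and then Okeke et al. [14], to the extrapolation in

$$y_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),\qquad x_{n+1}=(1-\rho)y_n+\rho Sy_n,\tag{1.4}$$

with constant coefficients $\theta\ge0$ and $\delta\le0$. We always take $x_{-2}=x_{-1}=x_0$. These works do not improve the exponent, and they leave two questions. Is one inertial term really unable to accelerate? Can a second term with these signs do so?

**Contributions.** We answer both questions for coefficients that vary with $n$ but do not depend on $\mathcal H$, $S$ or $x_0$.

1. *One inertial term suffices.* For every $\rho\in(0,1)$, $\varepsilon>0$ and $N\ge1$, there are $\theta_n\in[-1-\varepsilon,-1+\varepsilon]$ for which (1.3) satisfies
$$\|x_N-Sx_N\|\le C(\rho,\varepsilon)\,d_0/N.$$
One infinite sequence in the same interval gives weak convergence and the best-iterate rate $O(1/n)$ (Theorem 3.7).
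2. *The value $-1$ is a threshold.* If all $\theta_n$ lie in $[-1,b]$ with $b<1$, or if all are nonnegative, the worst-case residual of (1.3) is at least of order $N^{-1/2}$ (Proposition 4.1).
3. *With the usual signs, the second term changes the exponent.* For sufficiently small $\rho$, the conclusions of item 1 hold for (1.4) with $\theta_n\in[0,3]$ and $\delta_n\in[-3,0]$ (Theorem 3.7).

Our coefficients are small perturbations of a sequence of period six. The motivation is as follows. At $\theta_n=-1$, method (1.3) splits into two interleaved copies of the plain iteration. A suitable periodic modulation makes two affine combinations of these copies advance at different speeds. Merging them slowly then averages over a time interval whose length is proportional to $N$.

Several ingredients have precedents. Damping inversely proportional to the remaining time appears in [20]. The averaging in Lemma 2.3 is the transportation formula of [6]. Comparison with a moving average of earlier iterates is used in [21] for the subgradient method. Acceleration of a classical algorithm through its parameters alone is known for gradient descent [1].

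## 2. Preliminaries

An operator $S$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. Fix $S$ as in (1.2) and $\rho\in(0,1)$, and put

$$T=(1-\rho)I+\rho S,\qquad \mathcal M=\Big\{\Big(\tfrac12(y+Sy),\ \rho(y-Sy)\Big):y\in\mathcal H\Big\}.$$

Note that $(x^*,0)\in\mathcal M$ for every $x^*\in F(S)$.

**Lemma 2.1.** *We have $\langle g-g',z-z'\rangle\ge0$ for $(z,g),(z',g')\in\mathcal M$. Also, $\|Ty-STy\|\le\|y-Sy\|$ for all $y$.*

*Proof.* The inner product equals $\frac\rho2(\|y-y'\|^2-\|Sy-Sy'\|^2)$. Moreover, $\|Ty-STy\|\le\|Ty-Sy\|+\|y-Ty\|=\|y-Sy\|$. □

**Lemma 2.2.** [4] *If $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $u\in F(S)$.*

For a finitely supported probability measure $\nu$ on $\mathcal M$, write

$$\bar z=\int z\,d\nu,\qquad \bar g=\int g\,d\nu,\qquad e=\int\langle g-\bar g,z-\bar z\rangle\,d\nu.$$

The unit mass at $(z,g)$ is denoted by $[z,g]$.

**Lemma 2.3.** *Let $(z_j,g_j)$ be finitely many points of $\mathcal M$, and put $G_j=\langle g_j-\bar g,z_j-\bar z\rangle+e$.*

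*(i) We have $e\ge0$ and $G_j\ge0$.*

*(ii) Let $h\in[0,1]$, $\pi_j\ge0$ and $\sum_j\pi_j=1$. The measure $\nu^+=(1-h)\nu+h\sum_j\pi_j[z_j,g_j]$ satisfies*

$$e^+=(1-2h)e+h\sum_j\pi_jG_j-\langle\bar g^+-\bar g,\bar z^+-\bar z\rangle.$$

*Proof.* Part (i) follows from Lemma 2.1, since

$$2e=\iint\langle g-g',z-z'\rangle\,d\nu\,d\nu,\qquad G_j=\int\langle g_j-g,z_j-z\rangle\,d\nu.$$

For (ii), the integral $\int\langle g-\bar g,z-\bar z\rangle\,d\nu^+$ equals both $e^++\langle\bar g^+-\bar g,\bar z^+-\bar z\rangle$ and $(1-h)e+h\sum_j\pi_j(G_j-e)$. □

## 3. Main result

A *pattern* is a pair of sequences $\{\tau_n\}\subset\mathbb R$ and $\{l_n\}\subset\{1,2\}$, indexed by $\mathbb Z$ and of period six, with $l_1=1$ and $\Delta_n:=\tau_n-\tau_{n-1}\ne0$. For small $\beta\ge0$, put $t_{-1}=\tau_{-1}$, $t_0=\tau_0$, and

$$t_j=(1-\beta)\tau_j,\qquad \vartheta_j(\beta)=\frac{t_j-t_{j-1}}{t_{j-l_j}-t_{j-l_j-1}},\qquad 1\le j\le6.$$

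Given vectors $p,q,g_1,\dots,g_6$, we define a *block* by $X_{-1}=p+\tau_{-1}q$, $X_0=p+\tau_0q$, and

$$X_j=X_{j-1}+\vartheta_j(\beta)(X_{j-l_j}-X_{j-l_j-1})-g_j,\qquad z_j=X_j+\Big(1-\frac1{2\rho}\Big)g_j\tag{3.1}$$

for $1\le j\le6$. Its output $(p^+,q^+)$ is determined by $X_j=p^++\tau_jq^+$ for $j=5,6$.

If all $g_j$ vanish, then $X_j=p+t_jq$. By linearity,

$$\begin{gathered}X_j=p+(1-\beta)\tau_jq-\sum_ka_{jk}(\beta)g_k\qquad(1\le j\le6),\\ p^+=p-\sum_jc_j(\beta)g_j,\qquad q^+=(1-\beta)q-\sum_jb_j(\beta)g_j.\end{gathered}\tag{3.2}$$

The scalar coefficients are rational functions of $\beta$, regular at $0$ and independent of $\rho$. We write $c_j=c_j(0)$, $b_j=b_j(0)$ and $|g|^2=\sum_j\|g_j\|^2$.

**Assumptions 3.1.** *The pattern and $\rho$ satisfy the following conditions.*

*(a) $c_j>0$ for every $j$, and $\sum_jb_j>0$.*

*(b) There are $\lambda_{jk}=\lambda_{kj}\ge0$ such that $b_j-c_j\tau_j=\sum_k\lambda_{jk}(\tau_j-\tau_k)$ for every $j$.*

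*(c) There is $\kappa>0$ such that every block with $\beta=0$ satisfies $\mathcal Q\ge2\kappa|g|^2$, where*

$$\mathcal Q=\|p\|^2+\|q\|^2-\|p^+\|^2-\|q^+\|^2-2\sum_jc_j\langle g_j,z_j\rangle-2\sum_{j<k}\lambda_{jk}\langle g_j-g_k,z_j-z_k\rangle.\tag{3.3}$$

By (b), all terms containing $p$ or $q$ cancel in (3.3). Thus $\mathcal Q=\mathcal Q(g)$ is a quadratic form in $g_1,\dots,g_6$, and (c) says that its real symmetric $6\times6$ matrix is positive definite.

**Algorithm 3.2.** *Periodically modulated inertial method*

***Step 1.*** *Choose $\rho$ and a pattern satisfying Assumptions 3.1, constants $K,L>0$ as in Theorem 3.6, and integers $0=M_0<M_1<M_2<\cdots$. Take $x_{-2}=x_{-1}=x_0\in\mathcal H$ and $n=0$.*

***Step 2.*** *Write $n=6m+j-1$ with $1\le j\le6$, and let $i$ satisfy $M_{i-1}\le m<M_i$. Put*

$$\beta_m=\frac{K}{M_i+L-m},\qquad(\theta_n,\delta_n)=\begin{cases}(\vartheta_j(\beta_m),0),&l_j=1,\\(0,\vartheta_j(\beta_m)),&l_j=2,\end{cases}$$

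*and compute $y_n$ and $x_{n+1}$ from (1.4).*

***Step 3.*** *Increase $n$ by one and repeat Step 2.*

Define $p_m,q_m$ by $x_{6m+j}=p_m+\tau_jq_m$ for $j=-1,0$. In particular, $p_0=x_0$ and $q_0=0$. The iterates $X_j=x_{6m+j}$ form a block with parameter $\beta_m$, input $(p_m,q_m)$, output $(p_{m+1},q_{m+1})$, and

$$g_j=\rho\,(y_{6m+j-1}-Sy_{6m+j-1}),\qquad(z_j,g_j)\in\mathcal M.\tag{3.4}$$

We first exhibit two admissible patterns.

**Lemma 3.3.** *(1) Let $\rho\in(0,1)$. For all sufficiently small $\alpha>0$, the pattern*

$$l_n=1,\qquad\tau_n=\tan\Big(\frac\pi8+(-1)^n\phi_n\Big),\qquad\phi_n=\frac\pi4-\alpha\,(n\bmod3),$$

*satisfies Assumptions 3.1. Moreover, $\vartheta_j(\beta)\to-1$ as $(\alpha,\beta)\to(0,0)$.*

*(2) There is $\rho_0\in(0,1)$ such that the pattern*

$$(l_1,\dots,l_6)=(1,2,2,1,2,2),\qquad(\tau_1,\dots,\tau_6)=\frac{(18,5,-1,-15,-1,5)}{\sqrt{209}}$$

*satisfies Assumptions 3.1 for all $\rho\in(0,\rho_0]$. Its coefficients $\vartheta_j(0)$ are $\frac{13}6,-\frac{13}6,-\frac6{13},\frac73,-\frac73,-\frac37$.*

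*Proof.* We take $\beta=0$ when checking the assumptions.

(1) Put $b_j=1/\Delta_j$ and $c_j=-\tau_{j-1}/\Delta_j$, so that $c_j+\tau_{j-1}b_j=0$ and $c_j+\tau_jb_j=1$. Let

$$p^{(j)}=p-\sum_{k\le j}c_kg_k,\qquad q^{(j)}=q-\sum_{k\le j}b_kg_k.$$

Induction in (3.1) gives $X_i=p^{(j)}+\tau_iq^{(j)}$ for $i=j-1,j$. Hence $c_j,b_j$ are the coefficients in (3.2).

For small $\alpha$, the number $\tau_j$ has sign $(-1)^j$, so $c_j>0$. The addition formulas give

$$b_j=\frac{\cos(\phi_j+\phi_{j-1})+\cos\big(\frac\pi4+(-1)^j(\phi_j-\phi_{j-1})\big)}{2(-1)^j\sin(\phi_j+\phi_{j-1})},\qquad b_j+b_{j+3}=-\frac{\sin(\phi_j-\phi_{j-1})}{\sqrt2\,\sin(\phi_j+\phi_{j-1})}.$$

Therefore

$$\sum_jb_j=\frac1{\sqrt2}\Big(\tan\alpha+\frac{\sin\alpha}{\cos3\alpha}-\tan2\alpha\Big)=\sqrt2\,\alpha^3+O(\alpha^5),$$

which proves (a). Next,

$$b_j-c_j\tau_j=\frac{1+\tau_j\tau_{j-1}}{\tau_j-\tau_{j-1}}=(-1)^j\cot(\phi_j+\phi_{j-1}).$$

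Replacing $j$ by $j+3$ reverses the sign of this number. Hence (b) holds with

$$\lambda_{j,j+3}=\frac{\cot(\phi_j+\phi_{j-1})}{|\tau_j-\tau_{j+3}|}\ge0\qquad(j=1,2,3),$$

and with weight zero on all other pairs.

At $\alpha=0$ all weights vanish, $b_j=c_j\tau_j$, and $c_j^2+b_j^2=c_j$. Consequently,

$$\|p^{(j-1)}\|^2+\|q^{(j-1)}\|^2-\|p^{(j)}\|^2-\|q^{(j)}\|^2=2c_j\langle g_j,X_j\rangle+c_j\|g_j\|^2.$$

Summation gives $\mathcal Q=(\rho^{-1}-1)\sum_jc_j\|g_j\|^2$. The matrix of $\mathcal Q$ is continuous in $\alpha$, so (c) holds for small $\alpha$. Finally, $\{\tau_n\}$ has period two at $\alpha=0$, which gives the limit of $\vartheta_j$.

(2) The first three steps of (3.1) give

$$X_2=p+\tau_2q-g_1-g_2,\qquad\frac{X_3-X_2}{\Delta_3}=q-\frac{g_1}{\Delta_1}-\frac{g_3}{\Delta_3}.$$

Thus $(b_1,b_2,b_3)=(1/\Delta_1,0,1/\Delta_3)$ and $(c_1,c_2,c_3)=(1-\tau_2/\Delta_1,1,-\tau_2/\Delta_3)$. The last three steps have the same form. We obtain

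$$(c_j)=\Big(\frac8{13},1,\frac56,\frac{13}{14},1,\frac16\Big),\qquad(b_j)=\sqrt{209}\,\Big(\frac1{13},0,-\frac16,-\frac1{14},0,\frac16\Big),$$

and (a) follows. Since

$$\sqrt{209}\,(b_j-c_j\tau_j)_j=(5,-5,-34,-1,1,34),$$

condition (b) holds with $\lambda_{12}=\frac5{13}$, $\lambda_{45}=\frac1{14}$ and $\lambda_{36}=\frac{17}3$. By (3.1) and (3.3),

$$\mathcal Q=\mathcal Q_0+\frac1\rho\Big(\sum_jc_j\|g_j\|^2+\sum_{j<k}\lambda_{jk}\|g_j-g_k\|^2\Big),$$

where $\mathcal Q_0$ does not depend on $\rho$. This proves (c) for small $\rho$. □

From now on Assumptions 3.1 are in force. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $\rho$, the pattern, and the numbers $\eta$ and $L$ once these have been fixed.

**Lemma 3.4.** *There is $\beta_*\in(0,1)$ such that, for $0\le\beta\le\beta_*$, we have $c_j(\beta)\ge c_j/2$, and every block with all $(z_j,g_j)\in\mathcal M$ satisfies*

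$$\|p^+-o\|^2+\|q^+\|^2\le\|p-o\|^2+(1-2\beta+C\beta^2)\|q\|^2-2\sum_jc_j(\beta)\langle g_j,z_j-o\rangle-\kappa|g|^2\tag{3.5}$$

*for every $o\in\mathcal H$. We may also require $C\beta_*\le1$.*

*Proof.* Expand

$$\begin{aligned}&\|p-o\|^2+(1-\beta)^2\|q\|^2-\|p^+-o\|^2-\|q^+\|^2\\&\qquad-2\sum_jc_j(\beta)\langle g_j,z_j-o\rangle-2\sum_{j<k}\lambda_{jk}\langle g_j-g_k,z_j-z_k\rangle\end{aligned}$$

using (3.2). The terms containing $p-o$ cancel exactly. By Assumption 3.1(b), the terms containing $q$ sum to $O(\beta|g|\|q\|)$. The remaining terms equal $\mathcal Q(g)+O(\beta|g|^2)$. By Young's inequality, the expression is at least $\kappa|g|^2-C\beta^2\|q\|^2$ for small $\beta$. Each $\langle g_j-g_k,z_j-z_k\rangle$ is nonnegative by Lemma 2.1, and (3.5) follows. □

To obtain the rate, we apply (3.5) with $o$ equal to a moving average of the points $z_j$. Put

$$\chi=\sum_jc_j,\qquad\sigma=\frac1\chi\sum_jb_j>0,\qquad s=\frac1\chi\sum_jb_j\tau_j.$$

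Summing Assumption 3.1(b) over $j$ gives $\sum_jc_j\tau_j=\chi\sigma$. For $\eta>0$, define

$$\begin{gathered}\gamma=\frac{\sigma\eta}2,\qquad\xi=1-\sigma\eta,\qquad\pi_j=\frac{\xi c_j+\eta b_j}{\chi},\qquad\mu=\xi\sigma+\eta s,\\ \omega=(1-\gamma)\xi+\mu\eta,\qquad B=\gamma+\frac{\sigma\omega}\eta,\qquad D=\omega-\xi^2-\eta^2.\end{gathered}\tag{3.6}$$

Then $\sum_j\pi_j=1$ and $\sum_j\pi_j\tau_j=\mu$. As $\eta\to0$, we have $\chi\pi_j\to c_j$, $D=\frac32\sigma\eta+O(\eta^2)$ and $\gamma B\to\sigma^2/2$. We may therefore fix $\eta$ so small that

$$0<\chi\pi_j\le\tfrac43c_j,\qquad\gamma\le\tfrac13,\qquad D>0,\qquad\eta^2(s-1)^2\le4\gamma(B-3\gamma).\tag{3.7}$$

For $p,q\in\mathcal H$, a finitely supported probability measure $\nu$ on $\mathcal M$, and $W>0$, put

$$v=p-\bar z,\qquad u=\chi W\bar g,\qquad w=\frac{u+\xi v+\eta q}{D},$$

and define

$$E(p,q,\nu,W)=\|v\|^2+\|q\|^2+D\|w\|^2+\tfrac32\chi We.\tag{3.8}$$

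All four terms are nonnegative, so $v,q,w$ and $u$ are $O(\sqrt E)$.

**Lemma 3.5.** *There is $W_*\ge\max\{2,B/\beta_*\}$ with the following property. Let $W\ge W_*$ and $h=1/W$, and consider a block with $\beta=Bh$ and all $(z_j,g_j)\in\mathcal M$. Given $\nu$, let $\nu^+=(1-h)\nu+h\sum_j\pi_j[z_j,g_j]$. Then*

$$E(p^+,q^+,\nu^+,W-\gamma)\le(1-2\gamma h+Ch^2)\,E(p,q,\nu,W)-\frac\kappa2|g|^2.\tag{3.9}$$

*Proof.* A superscript $+$ refers to $(p^+,q^+,\nu^+,W^+)$, where $W^+=W-\gamma=(1-\gamma h)W$. Put

$$R=h|g|^2+h|g|\sqrt E+h^2E,\qquad P_1=(1-\gamma)v+\mu q+u,\qquad P_2=(B-\gamma)q+\sigma u.$$

By (3.2), $z_j-\bar z=v+\tau_jq+O(|g|+h\sqrt E)$. Hence

$$\bar z^+-\bar z=h(v+\mu q)+O(h|g|+h^2\sqrt E).\tag{3.10}$$

We estimate the terms of (3.8) in turn.

*The first two terms.* With $G_j$ as in Lemma 2.3, and since $\bar g=hu/\chi$,

$$\begin{aligned}\sum_jc_j(\beta)\langle g_j,z_j-\bar z\rangle&=\sum_jc_j\big(G_j-e+\langle\bar g,z_j-\bar z\rangle\big)+O(R)\\&=\sum_jc_jG_j-\chi e+h\langle u,v+\sigma q\rangle+O(R).\end{aligned}$$

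Since $p^+-\bar z=v+O(|g|)$, equation (3.10) gives

$$\|v^+\|^2=\|p^+-\bar z\|^2-2h\langle v,v+\mu q\rangle+O(R).$$

Substituting both relations into (3.5) with $o=\bar z$, we obtain

$$\begin{aligned}\|v^+\|^2+\|q^+\|^2\le{}&(1-2\gamma h)(\|v\|^2+\|q\|^2)-2h\big(\langle v,P_1\rangle+\langle q,P_2\rangle\big)\\&-2\sum_jc_jG_j+2\chi e-\kappa|g|^2+CR.\end{aligned}\tag{3.11}$$

*The third term.* Up to errors $O(h|g|+h^2\sqrt E)$,

$$\begin{aligned}v^+&=v-\sum_jc_jg_j-h(v+\mu q),\\q^+&=q-\sum_jb_jg_j-hBq,\\u^+&=u+\chi\sum_j\pi_jg_j-h(1+\gamma)u.\end{aligned}$$

By the definition of $\pi_j$, the three sums cancel in $u^++\xi v^++\eta q^+$. Using $\xi+\sigma\eta=1$, we find

$$Dw^+=(1-\gamma h)Dw-h(\xi P_1+\eta P_2)+O(h|g|+h^2\sqrt E).$$

It follows that

$$D\|w^+\|^2\le(1-2\gamma h)D\|w\|^2-2h\langle w,\xi P_1+\eta P_2\rangle+CR.\tag{3.12}$$

*The fourth term.* We have $\bar g^+-\bar g=O(h|g|+h^2\sqrt E)$. Lemma 2.3 and (3.10) therefore give

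$$W^+e^+\le(1-\gamma h)(1-2h)We+\sum_j\pi_jG_j+CR.$$

Since $\gamma\le\frac13$ and $h\le\frac12$, we have $\frac32(1-\gamma h)(1-2h)+2h\le\frac32(1-2\gamma h)$. Together with $\chi\pi_j\le\frac43c_j$ and $G_j\ge0$, this yields

$$\tfrac32\chi W^+e^+\le(1-2\gamma h)\tfrac32\chi We-2\chi e+2\sum_jc_jG_j+CR.\tag{3.13}$$

Put $Y=v+\xi w$ and $Z=q+\eta w$. Adding (3.11)–(3.13) gives

$$E^+\le(1-2\gamma h)E-2h\big(\langle Y,P_1\rangle+\langle Z,P_2\rangle\big)-\kappa|g|^2+CR.\tag{3.14}$$

The definitions of $w$ and $D$ imply $u=\omega w-\xi Y-\eta Z$. By the choice of $\omega$ and $B$, the vector $w$ then cancels from $P_1$ and $P_2$:

$$P_1=\gamma Y+(\mu-\eta)Z,\qquad P_2=-\sigma\xi Y+(B-3\gamma)Z.$$

Thus, by (3.7),

$$\langle Y,P_1\rangle+\langle Z,P_2\rangle=\gamma\|Y\|^2+\eta(s-1)\langle Y,Z\rangle+(B-3\gamma)\|Z\|^2\ge0.$$

Finally, Young's inequality gives $CR\le\frac\kappa2|g|^2+C'h^2E$ when $W_*$ is large enough. Now (3.9) follows from (3.14). □

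**Theorem 3.6.** *Suppose that Assumptions 3.1 hold. Let $K=B/\gamma$ and fix $L\ge W_*/\gamma$. There is a constant $C$, independent of $\mathcal H$, $S$, $x_0$ and $\{M_i\}$, such that Algorithm 3.2 has the following properties for every problem (1.2).*

*(i) For $i\ge1$ and $6M_i-6\le n<6M_i$,*

$$\|x_{n+1}-Sx_{n+1}\|\le\|y_n-Sy_n\|\le\frac{Cd_0}{M_i-M_{i-1}}.$$

*(ii) The sequence $\{x_n\}$ converges weakly to a point of $F(S)$.*

*Proof.* Denote the vectors (3.4) of block $m$ by $z_j^m,g_j^m$. For $x^*\in F(S)$, put $V_m(x^*)=\|p_m-x^*\|^2+\|q_m\|^2$. Since $\beta_m\le\beta_*$ and $\langle g_j^m,z_j^m-x^*\rangle\ge0$, Lemma 3.4 gives

$$V_{m+1}(x^*)+\sum_jc_j\langle g_j^m,z_j^m-x^*\rangle+\kappa|g^m|^2\le V_m(x^*)\le\|x_0-x^*\|^2.\tag{3.15}$$

(i) Fix $i$. For $M_{i-1}\le m\le M_i$, put $k_m=M_i+L-m$ and $W_m=\gamma k_m$. Then $W_{m+1}=W_m-\gamma$ and $\beta_m=B/W_m$ for $m<M_i$. Start with $\nu_{M_{i-1}}=[x^*,0]$, define the subsequent measures by Lemma 3.5, and let $E_m=E(p_m,q_m,\nu_m,W_m)$.

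For the initial measure, $u=0$ and $e=0$. Hence $E_{M_{i-1}}\le C\|x_0-x^*\|^2$ by (3.15). Since $k_m\ge2$, inequality (3.9) gives

$$E_{m+1}+\frac\kappa2|g^m|^2\le\frac{k_{m+1}^2}{k_m^2}\Big(1+\frac C{k_m^2}\Big)E_m.\tag{3.16}$$

We have $\sum_mk_m^{-2}\le1$, so the product of the factors $1+C/k_m^2$ is bounded independently of the number of blocks. Therefore

$$E_m\le\frac{Ck_m^2}{(M_i-M_{i-1})^2}\|x_0-x^*\|^2.$$

Apply (3.16) with $m=M_i-1$, where $k_m=L+1$. Since $E_{m+1}\ge0$, we get

$$|g^{M_i-1}|\le\frac{C\|x_0-x^*\|}{M_i-M_{i-1}}.$$

Take the infimum over $x^*$ and use (3.4) and Lemma 2.1.

(ii) By (3.15), the sequences $\{p_m\}$ and $\{q_m\}$ are bounded and $|g^m|\to0$. In particular, $x_n-Sx_n\to0$. For $x',x''\in F(S)$,

$$|\langle g_j^m,x'-x''\rangle|\le\langle g_j^m,z_j^m-x'\rangle+\langle g_j^m,z_j^m-x''\rangle,\tag{3.17}$$

and the right side is summable in $m$ by (3.15).

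Let $(p,q)$ be a weak cluster point of $\{(p_m,q_m)\}$. By Lemma 2.2, both $p+\tau_{-1}q$ and $p+\tau_0q$ belong to $F(S)$. Thus $q$ is a multiple of a difference of fixed points. By (3.2) and (3.17),

$$\langle q_{m+1},q\rangle=(1-\beta_m)\langle q_m,q\rangle+\epsilon_m,\qquad\sum_m|\epsilon_m|<\infty.$$

Since $\beta_m=K/(L+1)$ infinitely often, $\sum_m\beta_m=\infty$. Hence $\langle q_m,q\rangle\to0$, and so $q=0$. We conclude that $q_m\rightharpoonup0$ and that every weak cluster point of $\{p_m\}$ lies in $F(S)$.

If $p',p''$ are two such points, then $V_m(p')-V_m(p'')$ converges. So does $\langle p_m,p'-p''\rangle$, which forces $p'=p''$. Thus $\{p_m\}$ converges weakly to a fixed point. By (3.2), $\{x_n\}$ has the same weak limit. □

We can now state the main theorem.

**Theorem 3.7.** *Consider either of the following settings for (1.4):*

*(A) $\rho\in(0,1)$ and $\varepsilon>0$ are arbitrary, $\theta_n\in[-1-\varepsilon,-1+\varepsilon]$ and $\delta_n=0$;*

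*(B) $\rho\in(0,\rho_0]$ with $\rho_0$ from Lemma 3.3, $\theta_n\in[0,3]$ and $\delta_n\in[-3,0]$.*

*There is a constant $C$, depending only on $\rho$ and, in (A), on $\varepsilon$, with the following properties.*

*(i) For each $N\ge1$, there are coefficients in the stated ranges such that, for every problem (1.2) and every $x_0$,*

$$\|x_N-Sx_N\|\le\|y_{N-1}-Sy_{N-1}\|\le\frac{Cd_0}N.$$

*(ii) There is one infinite sequence of coefficients in the stated ranges such that, for every problem (1.2) and every $x_0$, the iterates converge weakly to a fixed point and*

$$\min_{0\le k\le n}\|x_k-Sx_k\|\le\frac{Cd_0}n\qquad(n\ge1).$$

*Proof.* In (A), use Lemma 3.3(1), with $\alpha$ so small that $|\vartheta_j(0)+1|<\varepsilon$ for all $j$. In (B), use Lemma 3.3(2). Since $\beta_m\le K/L$, the coefficients lie in the stated ranges once $L$ is large enough.

(i) For $N\ge6$, run Algorithm 3.2 for $6M_1$ steps, where $M_1=\lfloor N/6\rfloor$. In the remaining steps, use $(\theta_n,\delta_n)=(-1,0)$ in (A) and $(0,0)$ in (B). These steps apply $T$ to one of the last two iterates, so they preserve the bound of Theorem 3.6(i) by Lemma 2.1. For $N<6$, use only such steps and the inequality $\|x_0-Sx_0\|\le2d_0$.

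(ii) Take $M_i=2^i-1$. For $n\ge6$, let $i$ be the largest index with $6M_i\le n$. Then $M_i-M_{i-1}=2^{i-1}>n/24$, and Theorem 3.6 applies. For $n<6$, take $k=0$. □

**Corollary 3.8.** *(1) Let $A$ be maximal monotone with a zero, and let $r>0$. With the coefficients of Theorem 3.7(i) in setting (A) for $\rho=\frac12$, the iteration $x_{n+1}=J_r^A(x_n+\theta_n(x_n-x_{n-1}))$ satisfies*

$$\operatorname{dist}(0,Ax_N)\le\frac{C\operatorname{dist}(x_0,A^{-1}0)}{rN}.$$

*(2) In (1.1), suppose that the $U_j$ are nonexpansive and $\Upsilon\ne\emptyset$. Fix $r_i>0$ and $s_0>0$ with $s_0\sum_i\|T_i\|^2\le1$, and put*

$$R_i=(I-J_{r_i}^{A_i})T_i,\qquad\Phi=s_0\sum_iT_i^*R_i,\qquad S=\frac1k\sum_{j=1}^kU_j\circ(I-\Phi).$$

*Then $S$ is nonexpansive and $F(S)=\Upsilon$, so Theorem 3.7 applies to (1.1).*

*Proof.* (1) Take $S=2J_r^A-I$ and note that $(y_{N-1}-Sy_{N-1})/(2r)\in Ax_N$.

(2) Firm nonexpansiveness of $I-J_{r_i}^{A_i}$ and the Cauchy–Schwarz inequality give

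$$\langle\Phi x-\Phi y,x-y\rangle\ge s_0\sum_i\|R_ix-R_iy\|^2\ge\|\Phi x-\Phi y\|^2.$$

Hence

$$\|Sx-Sy\|^2\le\|x-y\|^2-s_0\sum_i\|R_ix-R_iy\|^2.$$

Clearly $\Upsilon\subset F(S)$. If $x\in F(S)$ and $y\in\Upsilon$, the last inequality gives $R_ix=0$ for all $i$. Thus $x$ is the average of the points $U_jx$, which lie in the closed ball about $y$ of radius $\|x-y\|$. Strict convexity gives $U_jx=x$ for all $j$. □

## 4. Examples

Plane rotations show that the order in Theorem 3.7 is optimal and that the usual one-step coefficients cannot attain it. Identify $\mathbb R^2$ with $\mathbb C$, and take $Sx=e^{\mathrm i\varphi}x$ and $x_0=1$, with $e^{\mathrm i\varphi}\ne1$. Then $d_0=1$, and

$$x_n=f_n(\lambda),\qquad\lambda=1-\rho+\rho e^{\mathrm i\varphi},$$

where $f_n$ is a real polynomial of degree at most $n$ with $f_n(1)=1$.

**Proposition 4.1.** *Fix $\rho\in(0,1)$, $N\ge1$ and real coefficients in (1.4). In each case below, some rotation satisfies the stated bound.*

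*(i) For arbitrary coefficients, $\|x_N-Sx_N\|\ge1/(N+1)$.*

*(ii) If $\delta_n=0$ and $\theta_n\ge0$ for all $n$, then*

$$\min_{n\le N}\|x_n-Sx_n\|\ge\frac2{\sqrt{N+1}}\Big(\frac N{N+1}\Big)^{N/2}\ge\frac1{\sqrt{N+1}}.$$

*(iii) If $\delta_n=0$ and $-1\le\theta_n\le b<1$ for all $n$, then $\min_{n\le N}\|x_n-Sx_n\|\ge c/\sqrt N$, where $c>0$ depends only on $\rho$ and $b$.*

*Proof.* (i) The polynomial $(1-z)f_N(1-\rho+\rho z)$ has degree at most $N+1$ and derivative $-1$ at $z=1$. By Bernstein's inequality, its maximum modulus on the unit circle is at least $1/(N+1)$.

For (ii) and (iii), write $\lambda=\zeta^2$ and $\psi_n=f_n/(\zeta f_{n-1})$. Then

$$\psi_1=\zeta,\qquad\psi_{n+1}=(1+\theta_n)\zeta-\frac{\theta_n}{\psi_n}.\tag{4.1}$$

(ii) We use the classical argument for three-term recurrences. If $\lambda\notin[0,\infty)$, choose $\zeta$ with $\operatorname{Im}\zeta>0$. By (4.1), $\operatorname{Im}\psi_n>0$ for all $n$, so $f_n(\lambda)\ne0$. Thus all zeros of $f_n$ are real.

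It follows that $x_n$ is a product of at most $n$ factors $1-a+ae^{\mathrm i\varphi}$ with $a\in\mathbb R$. Each has squared modulus $1-4a(1-a)\sin^2(\varphi/2)\ge\cos^2(\varphi/2)$. Hence

$$|x_n|\ge|\cos(\varphi/2)|^n.\tag{4.2}$$

Now take $\sin^2(\varphi/2)=1/(N+1)$.

(iii) We may assume $b\ge0$. Choose $r>0$ so small that $a=\sqrt{1+r^2}$ satisfies $a-1<\frac{1-b}{1+b}r$. The closed disc $\Omega$ with centre $a$ and radius $r$ lies in the open right half-plane and is invariant under $\psi\mapsto1/\psi$. The open disc $\Omega'$ with centre $a$ and radius $\frac{1-b}{1+b}r$ contains $1$.

Let $\zeta\in\Omega'$ and suppose that $\psi_n\in\Omega$. If $\theta_n\le0$, then $\psi_{n+1}$ is a convex combination of two points of $\Omega$. If $\theta_n\ge0$, then $|\psi_{n+1}-a|\le(1-b)r+br=r$. By induction, $\psi_n\in\Omega$ for all $n$.

Take the branch $\zeta=\sqrt{1-\rho+\rho e^{\mathrm i\varphi}}$ that equals $1$ at $\varphi=0$. The functions $\log\zeta+\log\psi_n$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\varphi=0$. They vanish at $0$, and their real parts are even on the real axis. Cauchy's estimates give $\log|x_n/x_{n-1}|\ge-C\varphi^2$ for real $|\varphi|\le\varphi_0$, where $C$ and $\varphi_0\in(0,1)$ depend only on $\rho$ and $b$. Thus $|x_n|\ge e^{-Cn\varphi^2}$. Take $\varphi=\varphi_0/\sqrt N$. □

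**Example 4.2.** Suppose that $\operatorname{dist}(x,F(S))\le\Gamma\|x-Sx\|$ for all $x$, with $\Gamma\ge1$ known. In setting (A), Theorem 3.7(i) with $N=\lceil2C\Gamma\rceil$ halves the distance to $F(S)$. A restart of (1.3) is a step with $\theta_n=0$. Hence a periodic one-step inertial method reduces the distance to $\epsilon d_0$, for $0<\epsilon\le\frac12$, in $O(\Gamma\log(1/\epsilon))$ steps.

For a rotation through a small angle $\varphi$, we have $\Gamma=1/(2\sin(\varphi/2))$. By (4.2), every nonnegative sequence $\{\theta_n\}$ needs at least a constant times $\Gamma^2\log(1/\epsilon)$ steps. When $\rho=\frac12$, this example is the Douglas–Rachford iteration for two lines meeting at the angle $\varphi/2$.

## 5. Discussion

The failure of one-step inertia to accelerate depends on the range allowed for its coefficient. For $0<\varepsilon<1$, the best worst-case residual at a prescribed horizon has order $1/N$ with coefficients in $[-1-\varepsilon,-1+\varepsilon]$, but is at least of order $N^{-1/2}$ with coefficients in $[-1,-1+\varepsilon]$. If the first coefficient must be nonnegative, a nonpositive second coefficient restores the optimal order for small $\rho$. This confirms the expectation behind [9, 14] for variable coefficients, which lie outside the parameter ranges considered there.

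The results have three limitations.

- The bound $O(1/n)$ is proved at indices chosen in advance, and hence for the best iterate. We do not know whether one sequence $\{\theta_n\}$ in (1.3) can give it at every iterate.
- The constants produced by the proof are very large, and we make no claim of practical advantage over Halpern's iteration.
- The proof uses one fixed nonexpansive operator. It does not cover the quasi-nonexpansive operators or self-adaptive step sizes of [14]. In Corollary 3.8(2), the rate concerns the residual of $S$, and the same order is not asserted for each separate constraint.
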